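\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\sc Proof:} }
\newcommand{\done}{\hfill$\Box$\bigskip}

\title{When an intermittent forecaster can stop abstaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai and Weiss proved that a scheme which is consistent along stopping
times for all stationary and ergodic binary time series cannot eventually
forecast at all times on every Markov chain. We replace the Markov chains
by an arbitrary countable family of stationary and ergodic processes and
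give a necessary and sufficient condition, in terms of Bayes factors, for
such a scheme to exist. The criterion extends to uncountable families when
the abstentions are required to die out uniformly on each set of a given
exhausting sequence. No scheme exists if the members of positive entropy
are somewhere dense, but one does exist for the dense family of periodic
processes. Testability does not decide the matter. We exhibit families of
Markov chains, indexed by a growth factor $\gamma>1$, none of which lies in
a testable class that can be forecast at all times, and for which a scheme
exists exactly when $\gamma\le\sqrt2$.
\end{abstract}

\section{Introduction and Statement of Results}

We identify a binary time series $\{X_n\}_{n=0}^\infty$ with its law $\nu$
and write $X_0^n=(X_0,\dots,X_n)$. For a finite word $w$, $\nu(w)$ is the
probability that the series begins with $w$, and $\nu(1|w)=\nu(w1)/\nu(w)$,
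with $0/0=0$. Laws carry the topology of convergence of all the numbers
$\nu(w)$. The stationary and ergodic laws form a Polish space $\cE$ (cf.\
Parthasarathy \cite{Pa61}). The subject begins with a question of Cover
\cite{Co75}.

\bigskip
\noindent{\bf Problem 1}

{\it Can $\nu(1|X_0^n)$ be estimated from $X_0^n$ at every time $n$, with
an error that tends to zero almost surely for each $\nu\in\cE$?}

\bigskip
\noindent
The answer is no (Bailey \cite{Ba76}; see also B.~Ryabko \cite{Ry88} and
Gy\"orfi, Morvai and Yakowitz \cite{GMY98}), although it is yes if $\cE$ is
replaced by the class of Markov chains of finite order. One may then allow
the forecaster to choose his moments.

\bigskip
\noindent{\bf Problem 2}

{\it Can this be done along an infinite sequence of stopping times?}

\bigskip
\noindent
Morvai \cite{Mo03} showed that it can, with very sparse stopping times. If
consistency is required only on smaller classes, stopping times of positive
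density are available on Markov chains \cite{MW05b,MW07}. One would like to
keep consistency on all of $\cE$ and yet lose only finitely many forecasts
when the process belongs to a preferred model.

\bigskip
\noindent{\sc Definition}
A {\it scheme} is a map $h$ from words to $[0,1]\cup\{*\}$. It {\it
abstains} at time $n$ if $h(X_0^n)=*$. It makes an {\it $\eps$-error} for
$\nu$ at time $n$ if it does not abstain and
$|h(X_0^n)-\nu(1|X_0^n)|>\eps$. It is {\it consistent} for $\nu$ if for
every $\eps>0$ it makes $\nu$-almost surely finitely many $\eps$-errors,
and {\it universal} if it is consistent for all $\nu\in\cE$. It {\it
serves} a law $\mu$ if it abstains $\mu$-almost surely finitely often. A
{\it model} is a subset of $\cE$. A model is {\it servable} if one
universal scheme serves all of its members.

\bigskip
\noindent
We can always fill in Morvai's forecast when he gives one and $h$ abstains.
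So a universal scheme may be assumed to forecast along an infinite sequence
of stopping times $\lambda_n$, and it serves $\mu$ when
$\lambda_{n+1}=\lambda_n+1$ eventually, $\mu$-almost surely.

\bigskip
\noindent{\bf Problem 3}

{\it Which models are servable?}

\bigskip
\noindent
Morvai and Weiss \cite{MW05a} proved that the model of all Markov chains is
not. A remark in their paper also contains a sufficient condition. Call
$\cG\subseteq\cE$ {\it testable} if there is a set $T$ of words such that
for each $\nu\in\cE$, almost surely, $X_0^n\in T$ for all large $n$ if
$\nu\in\cG$, and $X_0^n\notin T$ for all large $n$ if $\nu\notin\cG$. If a
model lies in a testable class on which Problem~1 can be solved, it is
servable: one abstains outside $T$.

A test only has to reject a false model in the end. What matters for
Problem~3 is whether the evidence against the model arrives before the
errors do. A {\it prior} is a Borel probability measure $\pi$ on laws, and
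$P_\pi=\int\nu\,\pi(d\nu)$ is its mixture. The following theorem solves
Problem~3 for countable models.

\begin{theorem}\label{Thcount}
Let $\cA$ be a nonempty countable model and let $Q$ be a mixture of all its
members with positive weights. Then $\cA$ is servable if and only if there
is a sequence $c_n\to\infty$ with the following property. For every prior
$\pi$ on $\cE$ and every $\eps>0$, if $\nu$ is drawn from $\pi$ and
$\{X_n\}$ from $\nu$, then almost surely, for all large $n$,
\begin{equation}\label{crit}
|\nu(1|X_0^n)-Q(1|X_0^n)|>\eps
\quad\Longrightarrow\quad
P_\pi(X_0^n)>c_n\,Q(X_0^n).
\end{equation}
\end{theorem}

\noindent{\bf Remark:}
For a single prior there is always such a sequence. On the event
$\nu\in\cA$ the left side of (\ref{crit}) eventually fails, by the merging
theorem of Blackwell and Dubins \cite{BD62}. On its complement the path
lies in a $Q$-null set, so the Bayes factor $P_\pi(X_0^n)/Q(X_0^n)$ tends
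to infinity and eventually exceeds some deterministic sequence
$c_n\to\infty$. Thus the only possible obstruction is that no one threshold
suits all priors.

\bigskip
For an uncountable model, written as an increasing union of sets $\cC_j$,
we ask that the abstentions die out uniformly on each $\cC_j$. Without this
requirement we do not claim a necessary condition. The class on which
consistency is wanted can be any Borel set. We write ${\rm conv}\,\cC$ for
the set of finite mixtures of members of $\cC$.

\begin{theorem}\label{Thgen}
Let $\cB$ be a Borel set of laws and let
$\cC_1\subseteq\cC_2\subseteq\cdots$ be nonempty sets of laws. The
following are equivalent.
\begin{itemize}
\item[(i)] There is a scheme $h$, consistent for every $\nu\in\cB$, such
that for each $j$
$$
\lim_{N\to\infty}\ \sup_{\mu\in\cC_j}
\mu(h\mbox{ abstains at some time }n\ge N)=0 .
$$
\item[(ii)] There are integers $N_1<N_2<\cdots$ such that for every prior
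$\pi$ on $\cB$ and all $Q_j\in{\rm conv}\,\cC_j$ the following scheme is
consistent for $\pi$-almost every $\nu$: announce $P_\pi(1|X_0^n)$ if
$N_j\le n<N_{j+1}$ and $P_\pi(X_0^n)\le2^jQ_j(X_0^n)$, and abstain
otherwise.
\end{itemize}
\end{theorem}

The next two theorems settle Problem~3 for particular models, and we prove
them directly. The first shows that density is enough to cause the
limitation of \cite{MW05a}, provided the entropy is positive. A {\it
periodic} process is the uniform distribution on the shifts of a periodic
sequence. These are the ergodic Markov chains of zero entropy, and they are
dense among the stationary laws \cite{Pa61}.

\begin{theorem}\label{Thdense}
(a) If the members of positive entropy of a model are dense in some
nonempty open subset of the stationary laws, then the model is not
servable.

(b) The model of all periodic processes is servable.
\end{theorem}

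The counterexample in \cite{MW05a} is built by changing a transition
probability abruptly at a remote state. We can say exactly how gradual such
changes must be for the limitation to disappear. The {\it age} at time $n$
is the number of zeros since the last one. For
$u=(u_0,u_1,\dots)$ with $0\le u_k\le1/4$, let $\mu_u$ be the stationary
renewal process in which, at age $k$, the next symbol is $1$ with
probability $1/2+u_k$. Put
$$
\cK_\gamma=\{\mu_u: u_{k+1}\le\gamma u_k\mbox{ for all }k\},\qquad
\cA_\gamma=\{\mu_u\in\cK_\gamma: u_k=0\mbox{ eventually}\}.
$$
The members of $\cA_\gamma$ are Markov chains of finite order, with all
transition probabilities in $[1/4,3/4]$.

\begin{theorem}\label{Throot}
Let $\gamma>1$.

(a) $\cA_\gamma$ is servable if and only if $\gamma\le\sqrt2$.

(b) $\cA_\gamma$ is not contained in any testable class on which Problem~1
can be solved.
\end{theorem}

\noindent{\bf Remark:}
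For $1<\gamma\le\sqrt2$ the model is therefore servable although the
sufficient condition from \cite{MW05a} fails. For $\gamma>\sqrt2$ the
process that defeats a given scheme is found in $\cK_\gamma$. Its
conditional probability is almost surely continuous, so the theorem of
\cite{MW05a} is recovered. At the end of the paper we show that the servable
subsets of a certain countable family of Markov chains do not form a Borel
set. Some quantifier over an uncountable set, as in Theorem~\ref{Thcount},
is thus unavoidable.

\bigskip
The closest general results known to us concern forecasting without
abstention. Noguchi \cite{No15} characterized the classes on which
Problem~1 can be solved by means of countable families of conditioning
rules. Wu and Santhanam \cite{WS20} characterized prediction with finitely
many observable errors by decompositions into uniformly predictable
classes. Our small sets below are of the same kind. D.~Ryabko \cite{Ry10}
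showed that Bayesian mixtures suffice for two other measures of error, and
Al-Najjar and Shmaya \cite{AS14} gave a Bayesian form of the example in
\cite{Ry88}.

Several of our tools are borrowed. The passage to mixtures by the minimax
theorem is classical in testing (Kraft \cite{Kr55}), and so is the use of
Baire category (Dembo and Peres \cite{DP94}). The exhaustion in
Lemma~\ref{Lcover} is as in Solecki \cite{So94}. Lemma~\ref{Lagg} is a form
of the defensive forecasting of Vovk, Takemura and Shafer \cite{VTS05} and
is close to the main theorem of Kosoy \cite{Ko17}. For
Lemma~\ref{Lcompact} compare Nobel \cite{Nob06}.

\section{Proof of Theorems~\ref{Thcount} and \ref{Thgen}}

Given $N_1<N_2<\cdots$, let $I_j=\{n:N_j\le n<N_{j+1}\}$ and
$$
a_j(\mu,h)=\mu(h\mbox{ abstains at some time in }I_j).
$$
We add a third condition to Theorem~\ref{Thgen}.
\begin{itemize}
\item[{\it (iii)}] {\it There are $N_1<N_2<\cdots$ such that for every
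prior $\pi$ on $\cB$ and all $Q_j\in{\rm conv}\,\cC_j$, some scheme $h$ is
consistent for $\pi$-almost every $\nu$ and has $a_j(Q_j,h)\le2^{-j}$ for
all $j$.}
\end{itemize}
For any laws $P,Q$, any set $V$ of words and any $c>0$,
\begin{equation}\label{change}
P\bigl(\exists n:\ X_0^n\in V,\ P(X_0^n)\le c\,Q(X_0^n)\bigr)
\le c\,Q(\exists n:\ X_0^n\in V).
\end{equation}
This is seen by summing over the words which have both properties while
none of their proper prefixes has both.

\bigskip
\noindent{\it (i) implies (ii).}
Choose the $N_j$ so that the supremum in (i) is at most $4^{-j}$ for
$N=N_j$. Fix $\pi$ and the $Q_j$. By (\ref{change}), the
$P_\pi$-probability that at some time in $I_j$ the scheme of (ii) forecasts
while $h$ abstains is at most $2^j4^{-j}$. By the Borel--Cantelli lemma,
this happens only finitely often.

Let $Z_n=|h(X_0^n)-\nu(1|X_0^n)|$, with $Z_n=0$ when $h$ abstains. Under
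the joint law of $\nu$ and the series, $Z_n\to0$ almost surely and
boundedly. Hence $E(Z_n|X_0^n)\to0$ almost surely, by the dominated
convergence theorem for conditional expectations along a filtration
\cite[Theorem~2]{BD62}. The conditional expectation of $\nu(1|X_0^n)$ given
$X_0^n$ is $P_\pi(1|X_0^n)$. So at the times when $h$ forecasts,
$$
|P_\pi(1|X_0^n)-\nu(1|X_0^n)|\le E(Z_n|X_0^n)+Z_n\to0 .
$$

\noindent{\it (ii) implies (iii).}
The scheme of (ii) abstains at $n\in I_j$ only if
$Q_j(X_0^n)\le2^{-j}P_\pi(X_0^n)$. Apply (\ref{change}) to the pair
$Q_j,P_\pi$.

\bigskip
\noindent{\it (iii) implies (i).}
This takes three lemmas. Fix the $N_j$ given by (iii) and put
$b_j=2^{j/2}$. For the first two lemmas fix also $\eps>0$ and
$0<\delta\le1/4$.

Give the set $\cH$ of all schemes the product topology, with $*$ an
isolated point. Then $\cH$ is compact and metrizable, and $a_j$ is
continuous. For $J\le K\le\infty$ let $e_{J,K}(\nu,h)$ be the
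$\nu$-probability that $h$ makes an $\eps$-error for $\nu$ in some $I_j$
with $J\le j\le K$. For finite $K$ this is the sum of $\nu(x)$ over those
words $x$ of length $N_{K+1}$ which have a prefix $w$, longer than $N_J$,
with
$$
h(w)\ne *\quad\mbox{and}\quad|h(w)\nu(w)-\nu(w1)|>\eps\,\nu(w).
$$
This condition on $(\nu,h)$ is open, so $e_{J,K}$ is jointly lower
semicontinuous. So is $e_{J,\infty}=\sup_Ke_{J,K}$.

Call a set $B$ of laws {\it small} if there are a scheme $h$ and an integer
$J$ with
\begin{equation}\label{small}
e_{J,\infty}(\nu,h)\le4\delta\quad(\nu\in B),\qquad
b_ja_j(\mu,h)\le4\delta\quad(j\ge J,\ \mu\in\cC_j).
\end{equation}
The empty set is small, since a scheme need never abstain.

\begin{lemma}\label{Lminimax}
If $B$ is not small, then for every $J$ there are a finite $K\ge J$, laws
$\nu_1,\dots,\nu_r\in B$, a probability vector $(t_i)$, and
$Q_j\in{\rm conv}\,\cC_j$ for $J\le j\le K$, such that
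\begin{equation}\label{value}
\min_{h\in\cH}\Bigl(\sum_{i=1}^rt_i\,e_{J,K}(\nu_i,h)
+\sum_{j=J}^Kb_ja_j(Q_j,h)\Bigr)>\delta .
\end{equation}
\end{lemma}

\pf
The closed sets $\{h:e_{J,K}(\nu,h)\le4\delta\}$, for $\nu\in B$ and finite
$K\ge J$, and $\{h:b_ja_j(\mu,h)\le4\delta\}$, for $j\ge J$ and
$\mu\in\cC_j$, have no common point. By compactness, finitely many of them
have none. Since $e_{J,K}$ increases with $K$, we obtain one $K$ and
functions $f_1,\dots,f_q$ with $\max_if_i(h)>4\delta$ for all $h$. Each
$f_i$ has the form $e_{J,K}(\nu,\cdot)$, or $b_ja_j(\mu,\cdot)$ with
$J\le j\le K$.

Let $\rho$ be a finitely supported probability on $\cH$. Define a scheme
$\bar h$ as follows. If $\rho(h(w)=*)\ge1/2$, put $\bar h(w)=*$. Otherwise
let $\bar h(w)$ be a median of $h(w)$ conditioned on $h(w)\ne*$. If
$\bar h$ abstains at $w$, so does $h$ with $\rho$-probability at least
$1/2$. If $\bar h$ makes an $\eps$-error at $w$, then with
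$\rho$-probability at least $1/4$ the scheme $h$ errs by at least as much,
on the same side. Hence $f_i(\bar h)\le4\int f_i\,d\rho$, and so
$\max_i\int f_i\,d\rho>\delta$.

Each $f_i$ takes only finitely many values. The minimax theorem for finite
games therefore gives a convex combination of the $f_i$ whose minimum over
$\cH$ exceeds $\delta$. The weights of the terms $e_{J,K}$ add up to at
most one, and so, for each $j$, do the weights of the terms $b_ja_j$.
Complete each of these groups to total weight one, adding a member of $B$
or $\cC_j$ if necessary. All terms are nonnegative, so (\ref{value})
follows.
\done

\begin{lemma}\label{Lcover}
$\cB$ is a countable union of small sets.
\end{lemma}

\pf
Suppose not. Being Borel, $\cB$ is the image of a Polish space under a
continuous map $\varphi$ \cite[Section~13]{Ke95}. Delete from this space
every open set whose image is a countable union of small sets. Countably
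many of the deleted sets have the same union as all of them. Hence the
closed set $Z$ that remains is nonempty, and no nonempty relatively open
subset of $Z$ has a small image. Fix a complete metric on $Z$.

We construct integers $1=J_1<J_2<\cdots$, laws
$Q_j\in{\rm conv}\,\cC_j$, and a finitely branching tree whose nodes are
labelled by nonempty open subsets of $Z$. The nodes $U$ of each level have
weights $p_U$ with sum one. Level $1$ consists of $Z$ alone.

Given level $s$ and $J_s$, apply Lemma~\ref{Lminimax} with $J=J_s$ to
$\varphi(U)$ for each node $U$ of that level. Inequality (\ref{value})
survives an increase of $K$, with arbitrary additional $Q_j$, so we may use
the same $K$ for all these nodes. For each $U$ we get points
$z_1,\dots,z_r\in U$, weights $t_i$ and laws $Q_j^U$ which satisfy
(\ref{value}) with $\nu_i=\varphi(z_i)$. Since $\cH$ is compact, the left
side of (\ref{value}) is lower semicontinuous in $(z_1,\dots,z_r)$. So
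there are open sets $V_i\ni z_i$, of diameter less than $1/s$ and with
closures in $U$, such that (\ref{value}) holds throughout
$V_1\times\cdots\times V_r$. These are the children of $U$, with weights
$p_Ut_i$. Put
$$
J_{s+1}=K+1,\qquad Q_j=\sum_Up_UQ_j^U\quad(J_s\le j\le K).
$$

Choose a branch at random according to the weights. Its sets shrink to a
point $z$ which lies in all of them. Let $\pi$ be the distribution of
$\varphi(z)$, a prior on $\cB$. Given that the branch passes through $U$,
the distribution of $z$ is $\sum_it_i\pi_i$ with $\pi_i$ concentrated on
$V_i$. For a fixed $h$, integrate the expression in (\ref{value}) against
$\pi_1\times\cdots\times\pi_r$ and then average over $U$. We find that for
every scheme $h$ and every $s$,
$$
\int e_{J_s,\infty}(\nu,h)\,\pi(d\nu)+\sum_{j\ge J_s}b_ja_j(Q_j,h)\ge\delta .
$$
Take for $h$ the scheme that (iii) provides for $\pi$ and the $Q_j$. As
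$s\to\infty$ the integral tends to zero by bounded convergence, and the sum
is at most $\sum_{j\ge J_s}2^{-j/2}$. This is a contradiction.
\done

\begin{lemma}\label{Lagg}
For each $i\ge1$ and each word $w$ let $D_i(w)$ be a nonempty closed
subinterval of $[0,1]$. There is a map $g$ from words to $[0,1]$ such that
for every law $\nu$ and every $i$, $\nu$-almost surely, if
$\nu(1|X_0^n)\in D_i(X_0^n)$ for all large $n$, then the distance from
$g(X_0^n)$ to $D_i(X_0^n)$ tends to zero.
\end{lemma}

\pf
For $t\in[0,1]$ define $\theta_i(w,t)$ so that $t+2\theta_i(w,t)$ is the
point of $D_i(w)$ nearest to $t$. This function of $t$ is continuous,
bounded by $1/2$ in absolute value, nonnegative at $0$ and nonpositive
at $1$. We define $g$ together with positive weights $\kappa_i(w)$ of sum
one. For words of length one put $\kappa_i(w)=2^{-i}$. Given the weights at
$w$, let $g(w)$ be a zero of the continuous function
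$\sum_i\kappa_i(w)\theta_i(w,\cdot)$, and for $x\in\{0,1\}$ put
$$
\kappa_i(wx)=\kappa_i(w)\bigl(1+\theta_i(w,g(w))(x-g(w))\bigr).
$$
The new weights are positive and again have sum one.

Fix $i$ and $\nu$. Write $g_n=g(X_0^n)$, $p_n=\nu(1|X_0^n)$,
$\vartheta_n=\theta_i(X_0^n,g_n)$ and $A_N=\sum_{n\le N}\vartheta_n^2$.
Since $\kappa_i\le1$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$
i\log2\ \ge\ \sum_{n\le N}\vartheta_n(X_{n+1}-p_n)
+\sum_{n\le N}\vartheta_n(p_n-g_n)-A_N .
$$
The martingale $\sum_n\vartheta_n(X_{n+1}-p_n)/(1+A_n)$ is bounded in
$L^2$. By Kronecker's lemma the first sum is almost surely $o(A_N)$ on the
event $A_N\to\infty$. Whenever $p_n\in D_i(X_0^n)$ we have
$\vartheta_n(p_n-g_n)\ge2\vartheta_n^2$. If this holds for all large $n$,
then $A_N$ must almost surely stay bounded, and so $\vartheta_n\to0$.
\done

We now prove (i). Apply Lemma~\ref{Lcover} with all rational values of
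$\eps$ and $\delta$. List the schemes of the resulting small sets as
$h_1,h_2,\dots$, and let $\eps_i$ and $J(i)$ be the values of $\eps$ and
$J$ that belong to $h_i$. Since $\delta$ is arbitrarily small,
(\ref{small}) gives the following: for $\nu\in\cB$ and rational $\eps>0$,
$\nu$-almost surely some $h_i$ with $\eps_i=\eps$ makes only finitely many
$\eps$-errors.

Let $D_i(w)=[0,1]$ if $h_i(w)=*$, and otherwise let $D_i(w)$ consist of the
points of $[0,1]$ within $\eps_i$ of $h_i(w)$. Take $g$ from
Lemma~\ref{Lagg}. Our scheme $h$ abstains before time $N_1$. At a time in
$I_j$ it abstains if some $h_i$ with $i\le j$ and $J(i)\le j$ abstains, and
otherwise it announces $g(X_0^n)$.

For $\mu\in\cC_k$ and $j\ge k$, (\ref{small}) gives
$a_j(\mu,h)\le j2^{-j/2}$. This is summable, which proves the statement on
abstentions. Next let $\nu\in\cB$, and suppose that $h_i$ makes finitely
many $\eps_i$-errors on the observed path. From some time on, $h$ forecasts
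only when $h_i$ does. By Lemma~\ref{Lagg} the errors of $h$ are then almost
surely at most $2\eps_i+o(1)$. Hence $h$ is consistent for $\nu$, and
Theorem~\ref{Thgen} is proved.

\bigskip
We turn to Theorem~\ref{Thcount}. Suppose that $c_n$ has the stated
property, and choose $N_j$ so that $c_n\ge2^j$ for $n\ge N_j$. Given $\pi$,
announce $Q(1|X_0^n)$ when $P_\pi(X_0^n)\le c_nQ(X_0^n)$ and abstain
otherwise. By (\ref{crit}) this scheme is consistent for $\pi$-almost every
$\nu$, and by (\ref{change}) it abstains in $I_j$ with $Q$-probability at
most $2^{-j}$. So (iii) holds with $\cB=\cE$ and $\cC_j=\{Q\}$. The
universal scheme given by (i) serves $Q$, and hence every member of $\cA$.

Conversely, let $h$ be universal and serve $\cA$. Each $\mu\in\cA$ is
absolutely continuous with respect to $Q$, so
$\mu(1|X_0^n)-Q(1|X_0^n)\to0$ $\mu$-almost surely \cite{BD62}. Let $V_j$ be
the set of words $w$ with $h(w)=*$ or $|h(w)-Q(1|w)|>1/j$. We can choose
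increasing $N_j$ with
$$
Q(X_0^n\in V_j\mbox{ for some }n\ge N_j)\le4^{-j}.
$$
Put $c_n=2^j$ for $n\in I_j$, and let $\pi$ be a prior on $\cE$. By
(\ref{change}) and the Borel--Cantelli lemma, almost surely for all large
$j$, every $n\in I_j$ with $P_\pi(X_0^n)\le c_nQ(X_0^n)$ has
$X_0^n\notin V_j$. At such times $h$ forecasts, and its forecast is within
$1/j$ of $Q(1|X_0^n)$. Since $h$ is consistent for $\nu$, we get
(\ref{crit}). This proves Theorem~\ref{Thcount}.

\section{Proof of Theorem~\ref{Thdense}}

The following lemma is a category version of the construction in
\cite{MW05a}. A set $W$ of words is {\it prefix-free} if none of its
members is a proper prefix of another. We then write
$\mu(W)=\sum_{w\in W}\mu(w)$.

\begin{lemma}\label{Lsurprise}
Let $\cD$ be a nonempty model and $\delta>0$. Suppose that for every
$\mu\in\cD$, every neighbourhood $U$ of $\mu$ and every $N$, there are
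$\nu\in\cD\cap U$ and a prefix-free set $W$ of words longer than $N$ such
that $\mu(W)\ge\delta$ and
$$
\nu(w)\ge\delta\mu(w)>0,\qquad|\nu(1|w)-\mu(1|w)|\ge\delta\qquad(w\in W).
$$
Then every scheme which serves all members of $\cD$ is inconsistent for
some law in the closure of $\cD$ in $\cE$.
\end{lemma}

\pf
Suppose that $h$ serves $\cD$ and is consistent on this closure $F$. Let
$F_N$ be the set of $\nu\in F$ for which the probability of a
$\delta/3$-error at some time $n\ge N$ is at most $\delta^2/4$. By the
lower semicontinuity noted in Section~2 these sets are closed, and they
increase to $F$. By Baire's theorem some $F_N$ contains $U\cap F$ for a
neighbourhood $U$ of some $\mu\in\cD$. Increase $N$ so that, under $\mu$,
the probability of an abstention or a $\delta/3$-error from time $N$ on is
at most $\delta/2$.

Take $\nu$ and $W$ as in the hypothesis. The words of $W$ at which $h$
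forecasts within $\delta/3$ of $\mu(1|w)$ have $\mu$-measure at least
$\delta/2$, and so $\nu$-measure at least $\delta^2/2$. At each of them $h$
misses $\nu(1|w)$ by at least $2\delta/3$. This contradicts $\nu\in F_N$.
\done

To prove (a), let $O$ be the open set and let $\cD$ consist of the members
of positive entropy in $O$. Fix $\mu\in\cD$, $U$ and $N$, and extend the
process $\mu$ to negative times. If its entropy is $H$, at least $e^{LH}$
words of length $L$ have positive probability. So one of them, $z$, has
$0<\mu(z)\le e^{-LH}$. For $b\in\{0,1\}$ let $\nu_b$ be the stationary law
obtained by replacing with $b$ every symbol that follows an occurrence of
$z$ in the original sequence. A given symbol is changed with probability at
most $\mu(z)$. Choose $L>N$ so large that $\nu_0$ and $\nu_1$ lie in the
interior of $U\cap O$ relative to the stationary laws, and that
$\eta=L\mu(z)<1/1000$.

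Let $W_0$ be the set of words of positive $\mu$-probability in which $z$
occurs at the end and nowhere else. It is prefix-free, and $\mu(W_0)=1$ by
ergodicity. Outside an event of probability at most $\eta$, no occurrence
of $z$ ends at one of the times $-1,\dots,L-2$. In that case, if the
original sequence begins with $w\in W_0$, the new one begins with $wb$.
Therefore, with $\bar b=1-b$,
$$
\sum_{w\in W_0}\bigl(\mu(w)-\nu_b(wb)\bigr)^+\le\eta,\qquad
\sum_{w\in W_0}\nu_b(w\bar b)\le\eta .
$$
Apart from words of total $\mu$-measure at most $20\eta$, we thus have
$\nu_b(wb)>0.9\,\mu(w)$ and $\nu_b(w\bar b)<0.1\,\mu(w)$. Choose $b$ so
that the words of $W_0$ with $\mu(b|w)\le1/2$ have measure at least $1/2$.
There is then a finite $W\subseteq W_0$ with $\mu(W)\ge1/3$ on which
$$
\nu_b(w)>0.9\,\mu(w),\qquad\nu_b(b|w)>0.9,\qquad\mu(b|w)\le1/2 .
$$
These inequalities remain true when $\nu_b$ is replaced by a sufficiently
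close $\nu\in\cD\cap U$. Lemma~\ref{Lsurprise} applies with $\delta=1/3$.

\bigskip
To prove (b), at time $n$ let $p$ be the least positive integer such that
$X_t=X_{t-p}$ for $p\le t\le n$. Announce $X_{n+1-p}$ if $n\ge8^p$, and
abstain otherwise. This scheme serves every periodic process.

Let $\nu$ be stationary, and fix $\eps$, $N$, $p$ and a sequence $x$ of
period $p$. Put $M=\max(N,8^p)$. Let $n\ge M$ be the first index, if there
is one, with $\nu(x_0^n)>0$ and $\nu(X_{n+1}\ne x_{n+1}|x_0^n)>\eps$. Let
$v$ be $x_0^n$ followed by $1-x_{n+1}$. An occurrence of $v$ starting at
time $0$ forces $X_{n+1}\ne X_{n+1-p}$. An occurrence starting at one of
the times $1,\dots,n+1-p$ forces $X_{n+1}=X_{n+1-p}$. By stationarity,
$\nu(v)\le1/(n+2-p)\le2/M$, and hence $\nu(x_0^n)\le2/(\eps M)$.

An $\eps$-error at a time $\ge N$, made with period $p$ on a prefix of $x$,
requires $X_0^n=x_0^n$. There are $2^p$ choices of $x$. So the probability
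of any $\eps$-error from time $N$ on is at most
$$
\sum_{p\ge1}\frac{2^{p+1}}{\eps\max(N,8^p)},
$$
which tends to zero as $N\to\infty$. The scheme is universal, and
Theorem~\ref{Thdense} is proved.

\section{Proof of Theorem~\ref{Throot}}

\begin{lemma}\label{Lcompact}
Every compact set $\cK\subseteq\cE$ is testable. Consequently a model
contained in $\cK$ is servable as soon as it is served by a scheme that is
consistent on $\cK$.
\end{lemma}

\pf
Fix a word $w$ and $\eta>0$. Let $A_k$ be the fraction of the times
$0,\dots,k-1$ at which an occurrence of $w$ starts, minus $\mu(w)$. The
expectation $E_\mu|A_k|$ is continuous in $\mu$ and tends to zero on $\cK$.
By compactness there is a $k_0$ such that each $\mu\in\cK$ has
$E_\mu|A_k|<\eta^2$ for some $k\le k_0$. By the maximal ergodic inequality,
with probability at least $1-\eta$ all ergodic averages of $|A_k|$ are at
most $\eta$. On this event $|A_n|\le\eta+2k_0/n$ for all $n$.

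Hence there are $n_1<n_2<\cdots$ such that for each $\mu\in\cK$, with
probability at least $1-2^{-j}$, for all $n\ge n_j$ the frequency in
$X_0^n$ of each word $w$ of length at most $j$ is within $1/j$ of $\mu(w)$.
For $n_j\le n<n_{j+1}$ put $X_0^n$ in $T$ if these frequencies are within
$1/j$ of those of some member of $\cK$. If $\nu\in\cK$, then almost surely
$X_0^n\in T$ eventually. If $X_0^n\in T$ infinitely often on a path whose
frequencies converge to $\nu$, then $\nu\in\cK$, because $\cK$ is closed.
For the last statement, abstain outside $T$.
\done

Put $s_u(k)=\prod_{i<k}(1/2-u_i)$ and $M_u=\sum_{k\ge0}s_u(k)\le2$. Under
$\mu_u$ the first one occurs at time $t$ with probability $s_u(t)/M_u$.
From then on the age is observed, and at age $k$ we have
$\mu_u(1|X_0^n)=1/2+u_k$. We count visits to the various ages from the
first one on. The map $u\mapsto\mu_u$ is continuous and injective. So
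$\cK_\gamma$ is a compact subset of $\cE$, and truncating $u$ shows that
$\cA_\gamma$ is dense in it. Let $W_k$ be the prefix-free set of words that
end at the first visit to age $k$. These words are longer than $k$, and
$\mu_u(W_k)=1$.

\bigskip
\noindent{\it Part (a) for $\gamma>\sqrt2$.}
We apply Lemma~\ref{Lsurprise} to $\cD=\{\mu_u\in\cA_\gamma:u_0>0\}$. Given
such a $u$, let $m$ be its first index with $u_m=0$. For $k>m$ put
$v_i=\gamma^{i-k}/4$ if $m\le i\le k$, and $v_i=u_i$ otherwise. Then
$\mu_v\in\cD$ for large $k$, and $\mu_v\to\mu_u$ as $k\to\infty$. On $W_k$
the two conditional probabilities differ by $1/4$.

We bound the $\mu_u$-mean of $\log(\mu_u(w)/\mu_v(w))$ over $w\in W_k$.
Since $M_v\le M_u$, the position of the first one contributes at most
$$
-\sum_{i=m}^k\log(1-2v_i)\le4\sum_{i=m}^kv_i\le\frac{\gamma}{\gamma-1}.
$$
For $m\le i<k$, age $i$ is visited $2^{k-i}$ times on average before age
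$k$ is reached. Each visit contributes $-\frac12\log(1-4v_i^2)\le4v_i^2$ in
conditional mean. So the mean is at most
$$
R=\frac{\gamma}{\gamma-1}+\sum_{l\ge1}\Bigl(\frac2{\gamma^2}\Bigr)^l<\infty .
$$
The negative part of a log-likelihood ratio has mean at most one. By
Markov's inequality, the words of $W_k$ with
$\mu_v(w)\ge e^{-2(R+1)}\mu_u(w)$ have $\mu_u$-measure at least $1/2$.
Lemma~\ref{Lsurprise} applies with $\delta=e^{-2(R+1)}$.

\bigskip
\noindent{\it Part (a) for $\gamma\le\sqrt2$.}
We may take $\gamma=\sqrt2$. By Lemma~\ref{Lcompact} we need consistency
only on $\cK_\gamma$. Let $\xi_{i,t}$ be the symbol that follows the $t$-th
visit to age $i$. Under $\mu_u$ these variables are independent, with means
$1/2+u_i$. For $m\ge2$ and $L\ge L_m=m^4$ define
$$
S_{m,L}=\sum_{l=\lceil L/2\rceil}^{L}2^{-l/2}
\sum_{t=1}^{n_l}\Bigl(\xi_{m+L-l,\,t}-\frac12\Bigr),
\qquad n_l=\Bigl\lceil\frac{2^l}{\sqrt L}\Bigr\rceil .
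$$
Here $n_l\le2^{l+1}/\sqrt L$, and the sum $\sum_l2^{-l}n_l$ of the squared
coefficients lies between $\sqrt L/2$ and $2\sqrt L$. By Hoeffding's
inequality,
\begin{equation}\label{hoef}
\mu_u\bigl(\pm(S_{m,L}-ES_{m,L})\ge L^{1/3}\bigr)\le\exp(-L^{1/6}).
\end{equation}

For each $m\ge2$ we run a {\it monitor}. Monitor $m$ starts when the first
$8^{L_m}$ variables $\xi_{m,t}$ have been seen, provided their average is
at most $1/2+2^{-L_m}$. Otherwise it never starts. It is disabled for good
once, for some $L\ge L_m$, all terms of $S_{m,L}$ have been seen and
$S_{m,L}>L^{1/3}$. It is {\it running} if it has started and is not
disabled.

The scheme abstains when no monitor is running. Otherwise let $m$ be the
least running monitor and $k$ the present age. If $k\ge m$ the scheme
announces $1/2$. If $k<m$ it announces the average of the $\xi_{k,t}$ seen
so far.

If $u_m=0$, then $u_i=0$ for all $i\ge m$. Monitor $m$ then fails to start,
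or is disabled, with probability at most
$\exp(-2^{L_m+1})+\sum_{L\ge L_m}\exp(-L^{1/6})$. This tends to zero as
$m\to\infty$, so the scheme serves $\cA_\gamma$.

Now fix $\mu_u\in\cK_\gamma$ and $\eps>0$. An average announced at age $k$
has $t\ge8^{L_m}>k$ terms, and each pair $(k,t)$ is used at most once.
Since $\sum_t2t\,e^{-2\eps^2t}<\infty$, these forecasts produce finitely
many $\eps$-errors.

It remains to consider the forecasts $1/2$. Monitor $m$ can cause such an
error only if $u_m>0$. In that case $ES_{m,L}\ge u_m2^{L/2}/\sqrt L$, and
by (\ref{hoef}) the monitor is almost surely disabled in the end. So each
monitor causes finitely many $\eps$-errors. It suffices to show that
monitor $m$ causes any at all with probability $O(m^{-2})$.

Let $m$ be large, and let $k=m+L$ be the least index $k\ge m$ with
$u_k>\eps$. If there is none, there is nothing to prove. We have
$u_{k-l}\ge\eps2^{-l/2}$ for $0\le l\le L$.
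\begin{itemize}
\item[I.] Suppose $L<L_m$. Then $u_m\ge\eps2^{-L_m/2}\ge2\cdot2^{-L_m}$,
and the monitor starts with probability at most $\exp(-2^{L_m+1})$.

\item[II.] Suppose $L\ge L_m$. Then
$ES_{m,L}\ge\eps\sqrt L/2\ge2L^{1/3}$, so $S_{m,L}>L^{1/3}$ except with
probability $\exp(-L^{1/6})$. We check that this sum is usually known
before age $k$ is reached. Put $l_0=\lceil L/2\rceil$ and $r=n_{l_0}$. The
probability that one of the first $4r$ visits to age $k-l_0$ continues to
age $k$ is at most $4r2^{-l_0}\le8/\sqrt L$. For $l_0\le l\le L$, the
number of the first $n_l$ visits to age $k-l$ which continue to age $k-l_0$
is binomial, with mean and variance at most $n_l2^{l_0-l}\le2r$. By
Chebyshev's inequality it reaches $4r$ with probability at most $1/(2r)$.
If none of these events occurs, then for each $l$ none of the first $n_l$
visits to age $k-l$ continues to age $k$. So the monitor is disabled before
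age $k$ is first reached, except with probability at most
$$
\exp(-L^{1/6})+\frac8{\sqrt L}+\frac L{2r}=O(L^{-1/2})=O(m^{-2}).
$$
\end{itemize}
The Borel--Cantelli lemma now gives consistency for $\mu_u$.

\bigskip
\noindent{\it Part (b).}
Suppose that $\cG\supseteq\cA_\gamma$ has a test $T$, and that a scheme
$h$ which never abstains is consistent on $\cG$. The set
$$
\cG\cap\cK_\gamma=\bigcap_{N}
\bigl\{\nu\in\cK_\gamma:\ \nu(X_0^n\in T\mbox{ for some }n\ge N)>1/2\bigr\}
$$
is a dense $G_\delta$ in $\cK_\gamma$. It is covered by the closed sets
$F_N$ of those $\nu\in\cK_\gamma$ for which a $1/10$-error at some time
$n\ge N$ has probability at most $1/10$. So some $F_N$ has an interior
point $\mu_u$ in $\cK_\gamma$. Mixing $u$ with a little of the constant
sequence $1/4$, we may assume that all $u_i$ are positive. Keeping a long
initial segment of $u$ and continuing by
$u_{i+1}=\min(\gamma u_i,1/4)$, we may assume that $u_i=1/4$ eventually.

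Let $v$ be $u$ with the coordinates from $k$ on replaced by zero. Take
$k\ge N$ so large that $u_k=1/4$ and $\mu_v\in F_N$. Both laws give
probability at least $1/2$ to $X_0=1$, and conditioned on this event they
agree on $W_k$. At each word of $W_k$ the scheme errs by at least $1/8$ for
one of the two laws. So the two error probabilities add up to at least
$1/2$, a contradiction. This proves Theorem~\ref{Throot}.

\bigskip
\noindent{\bf Remark:}
Here is the statement on Borel sets promised in Section~1. Let $\cA$ be the
countable family of the Markov chains $\mu_u$ with $u=\frac14{\bf 1}_A$ and
$A$ finite. Identify the ages with the finite sequences of integers. For a
tree $\tau$ of such sequences, let $\cA(\tau)$ be the subfamily in which
$A$ is a linearly ordered subset of $\tau$. The map $\tau\mapsto\cA(\tau)$
into $\{0,1\}^{\cA}$ is continuous.

If $\tau$ has no infinite branch, then $\cA(\tau)$ is compact. The forecast
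of a mixture of all its members is consistent on it \cite{BD62}, so it is
servable by Lemma~\ref{Lcompact}. If $\tau$ has an infinite branch, the
finite subsets of that branch satisfy Lemma~\ref{Lsurprise} with
$\delta=1/4$: add a large age $k$ of the branch to $A$, and use the words
of $W_k$ that begin with $1$. The trees without an infinite branch do not
form a Borel set \cite[Theorem~27.1]{Ke95}. Hence neither do the servable
subsets of $\cA$.

\end{document}
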